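# Optimal Large Deviations for Cost-Aware Exploration in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how reliably a sampling rule can attain the optimal posterior error exponent $\Gamma^*$ per unit of spent budget. Liu, You and Qin (2026) proved that their cost-aware PAN algorithm attains $\Gamma^*$ almost surely. We strengthen this conclusion to large-deviation guarantees with matching converses.

We identify a threshold $\Gamma^\flat\le\Gamma^*$ and give an anytime algorithm that attains $\Gamma^*$ almost surely and misses each level below $\Gamma^\flat$ with exponentially small probability. When optimal allocations are unique, no asymptotically optimal rule has this property at a higher level. In models that are convex in the natural parameter, we determine the exact optimal decay rate of the miss probability for all levels near $\Gamma^*$. One algorithm attains this rate at all nondegenerate instances simultaneously. By contrast, on a two-armed linear bandit PAN misses $\Gamma^*/2$ at round $n$ with probability at least $e^{-O(\sqrt n)}$.

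## 1 Introduction

In cost-aware pure exploration, an agent buys noisy measurements at different prices to answer a question about an unknown instance. Its performance after $n$ rounds is $Z_n/B_n$, where $e^{-Z_n}$ is the posterior probability of a wrong answer and $B_n$ is the budget spent. An almost sure limit for this ratio describes typical runs. It does not bound the chance that a long experiment ends with much less evidence than the limit promises.

Russo (2020) introduced the posterior exponent for best-arm identification, and Qin and You (2025) attained it with information-directed selection in Gaussian models. The closest result to ours is Theorem 2 of Liu, You and Qin (2026). It gives $Z_n/B_n\to\Gamma^*$ almost surely for structured exponential families, general queries and instance-dependent costs.

Work on the frequentist error probability suggests that such optimality is fragile. Wu and Zhou (2018) found subexponential error for several plug-in procedures. Li and Wan (2026) show that, in many ranking-and-selection scenarios, converging to the rate-optimal ratios precludes exponential decay. They restore it by reserving a fixed share of the budget for uniform sampling. Komiyama et al. (2022) bound fixed-budget rates through an oracle that sees the final empirical means in advance, and explain why that oracle is hard to track. Komiyama et al. (2025) attain half of its minimax rate.

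In this work, we ask how small $\mathbb P(Z_n/B_n\le\gamma)$ can be for a rule that gives up nothing in the almost sure limit.

**Contributions.** First, we locate the level $\gamma$ at which exponential decay becomes impossible (Theorem 1). This level can equal $\Gamma^*$ or lie strictly between $0$ and $\Gamma^*$. The theorem includes the almost sure conclusion of Liu et al. for our algorithm, without their convex decomposition of the alternative set or their gradient bound.

Second, for convex models we find the exact optimal rate near $\Gamma^*$ (Theorem 2). At every regular instance, the expected posterior error also decays with at least half the best possible exponent (Theorem 3). PAN does not satisfy the tail bounds of Theorems 1 and 2 (Proposition 3).

Third, we show how to meet an oracle bound of the above type exactly. We combine plug-in designs (Chernoff 1959, Garivier and Kaufmann 2016) with online gradient estimation (Zinkevich 2003) and a prequential likelihood (Dawid 1984). We then bound the posterior normalizer at the most likely misleading instance instead of the true one. Our converses use change of measure in the manner of Bahadur (1960). Convexity plays a similar role for estimators in Kester and Kallenberg (1986).

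## 2 Problem Formulation

There are $K$ arms and an unknown instance $\theta\in\Theta\subset\mathbb R^K$. Arm $i$ returns an observation with density $e^{\ell_i(\theta,y)}$ with respect to a measure $\nu_i$, where
$$\ell_i(\theta,y)=\theta_iy-A_i(\theta_i).$$
Thus we label instances by their natural parameters, and the set $\Theta$ carries the structure. This relabeling is possible whenever a consistent estimator exists, as Liu et al. assume.

**Assumption 1.** *The set $\Theta$ is compact, no arm is deterministic, and $\theta_i$ is interior to the domain of $A_i$ for all $\theta\in\Theta$. The costs $C_i:\Theta\to[c_{\min},c_{\max}]\subset(0,\infty)$ are known continuous functions.*

Write $k_i(\lambda,\vartheta)=A_i(\vartheta_i)-A_i(\lambda_i)-A_i'(\lambda_i)(\vartheta_i-\lambda_i)$ for the KL divergence of arm $i$. On the relevant intervals we have $0<\sigma_-\le A_i''\le\sigma_+$, so
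$$\tfrac{\sigma_-}2(\lambda_i-\vartheta_i)^2\le k_i(\lambda,\vartheta)\le\tfrac{\sigma_+}2(\lambda_i-\vartheta_i)^2.\tag{1}$$

In round $t$, a sampling rule chooses an arm $I_t$ from the past arms and observations, possibly at random, and observes $Y_t$. Let $N_n$ be the vector of pull counts, and let $p_n=N_n/n$, a point of the simplex $\Delta_K$.

Each instance has an answer $\mathcal I(\theta)$, and $\mathrm{Alt}(\theta)=\{\vartheta\in\Theta:\mathcal I(\vartheta)\ne\mathcal I(\theta)\}$. We call $\theta$ *regular* if $\mathrm{Alt}(\theta)$ is nonempty and at positive distance from $\theta$. Let $\bar\Theta$ be the closure of the set of regular instances.

The model is *convex* if $\Theta$ is convex and $\bar\Theta=\Theta$. For the usual queries, this includes unstructured bandits on a box, and Gaussian linear and logistic bandits over convex parameter sets.

**Assumption 2.** *The prior $\Pi_0$ has support $\Theta$. For regular $\theta$, the set $\mathrm{Alt}(\theta)$ is Borel, and its intersection with any ball centered in it has positive prior mass.*

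This assumption prevents a prior-null set of alternatives from determining $\Gamma^*$. It makes explicit the interior approximation used in Appendix A.4 of Liu et al. Both assumptions hold throughout.

**Posterior error exponent per unit cost.** For $v\in\mathbb R_{\ge0}^K$, define
$$J(v;\lambda,\vartheta)=\sum_iv_ik_i(\lambda,\vartheta),\qquad D_\theta(v)=\inf_{\vartheta\in\mathrm{Alt}(\theta)}J(v;\theta,\vartheta),\qquad C_\theta(v)=\sum_iv_iC_i(\theta).$$
The function $D_\theta$ is concave, Lipschitz and positively homogeneous. For regular $\theta$, put
$$\Gamma^*(\theta)=\max_{p\in\Delta_K}\frac{D_\theta(p)}{C_\theta(p)},\qquad Z_n=-\log\Pi_n(\mathrm{Alt}(\theta)),\qquad B_n=C_\theta(N_n),$$
where $\Pi_n$ is the posterior. The maximizers $p$ are the *optimal designs* at $\theta$. A rule is *optimal* if $Z_n/B_n\to\Gamma^*(\theta)$ holds $\mathbb P_\theta$-almost surely at every regular $\theta$.

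**Approximating the posterior.** Let $X^\lambda_{n,i}=\sum_{t\le n:I_t=i}(Y_t-A_i'(\lambda_i))$ and $\bar X_n^\lambda=\max_{t\le n}\|X_t^\lambda\|$. Under $\mathbb P_\lambda$, each coordinate is a centered random walk with exponential moments, read at a time at most $n$. Standard maximal inequalities therefore give, for every rule:

- $\bar X^\lambda_n=O(\sqrt n\log n)$ almost surely, and $\mathbb E_\lambda\bar X_n^\lambda=O(\sqrt n)$;
- $\mathbb P_\lambda(\bar X_n^\lambda>xn)$ is exponentially small in $n$ for each $x>0$, at a rate that tends to infinity with $x$.

Below, $c$ denotes a positive constant that may change between occurrences. Terms $o(n)$ are uniform over histories.

**Lemma 1.** *Fix a regular $\theta$. For every $\lambda\in\Theta$ and every history,*
$$\Big|Z_n-\inf_{\vartheta\in\mathrm{Alt}(\theta)}J(N_n;\lambda,\vartheta)\Big|\le c\|X_n^\lambda\|+o(n).$$

## 3 The Algorithm

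### 3.1 Design Tables

Fix an enumerated countable dense subset $\Lambda$ of the regular instances. A *table* assigns an optimal design $p^\lambda$ to each $\lambda\in\Lambda$. A table is *associated* with a rule if, along one subsequence of rounds, $\mathbb E_\lambda p_n\to p^\lambda$ for all $\lambda\in\Lambda$.

**Lemma 2.** *Every optimal rule has an associated table. If the optimal design at a regular $\lambda$ is unique, then the rule's allocation $p_n$ converges to it $\mathbb P_\lambda$-almost surely.*

If optimal designs are unique on $\Lambda$, there is only one table, and the quantities below do not depend on the rule.

Call $(\lambda,p)$ *self-confirming* at $\theta$ if it lies in the closure of $\{(\lambda',p^{\lambda'}):\lambda'\in\Lambda\}$ and $\lambda_i=\theta_i$ whenever $p_i>0$. An agent who believes $\lambda$ and samples according to $p$ then sees nothing that contradicts the belief. The term is borrowed from Fudenberg and Levine (1993), and the same obstruction appears in adaptive control (Borkar and Varaiya 1979).

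For regular $\theta$, these pairs form a nonempty compact set. Define
$$\Gamma^\flat(\theta)=\min\Big\{\frac{D_\theta(p)}{C_\theta(p)}:(\lambda,p)\text{ is self-confirming at }\theta\Big\}\le\Gamma^*(\theta).$$

### 3.2 Block Tracking Algorithm

The algorithm works in blocks and holds an estimate $\theta_m\in\bar\Theta$ during block $m$.

**Selection rule.** Let $T(m)$ be any nondecreasing sequence of positive integers tending to infinity. Let $\lambda_m$ be the point nearest to $\theta_m$ among the first $T(m)$ points of $\Lambda$. Block $m$ pulls arm $i$ exactly
$$b_{m,i}=\big\lceil m\,p_i^{\lambda_m}+m^{2/3}\big\rceil\tag{2}$$
times. The first $m$ blocks thus require at most $T(m)$ maximin solves, and $T$ may grow arbitrarily slowly.

**Estimation rule.** In a convex model, take the Euclidean projected gradient step
$$\theta_{m+1}=\mathrm{Proj}_\Theta\big(\theta_m+m^{-5/3}g_m\big),\qquad g_{m,i}=\sum_{t\in\text{block }m:\,I_t=i}\big(Y_t-A_i'(\theta_{m,i})\big)\mathbb 1\{|Y_t|\le m^{1/10}\}.\tag{3}$$
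In any other model, let $\theta_{m+1}$ be a measurable maximizer over $\bar\Theta$ of the likelihood of all observations so far.

**Algorithm 1** (Block tracking). Start from any $\theta_1\in\bar\Theta$. For $m=1,2,\dots$:

1. Find $\lambda_m$ and its design $p^{\lambda_m}$.
2. Pull the arms in a fixed order, with the counts (2).
3. Compute $\theta_{m+1}$.

### 3.3 Main Results

**Theorem 1** (Threshold). *For any table and every regular $\theta$, Algorithm 1 satisfies:*

*(a) $Z_n/B_n\to\Gamma^*(\theta)$, $\mathbb P_\theta$-almost surely.*

*(b) $\mathbb P_\theta(Z_n/B_n\le\gamma)$ is exponentially small in $n$ for every $\gamma<\Gamma^\flat(\theta)$.*

*Conversely, take any optimal rule and compute $\Gamma^\flat$ from an associated table. Then:*

*(c) $\limsup_n\frac1n\log\mathbb P_\theta(Z_n/B_n\le\gamma)=0$ for every regular $\theta$ and every $\gamma>\Gamma^\flat(\theta)$.*

So even when designs are not unique, Algorithm 1 with a suitable table matches the threshold of any given optimal rule at all instances.

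To state the rates, fix a regular $\theta$ and abbreviate
$$J_\vartheta(\lambda)=J(p^\lambda;\lambda,\vartheta),\qquad G(\lambda)=\inf_{\vartheta\in\mathrm{Alt}(\theta)}J_\vartheta(\lambda),\qquad C(\lambda)=C_\theta(p^\lambda).$$
When the data imitate $\lambda$, these are per-round quantities: $J_\theta$ is the divergence from the truth, $G$ is the evidence gained, and $C$ is the cost paid. Define
$$R_\theta(\gamma)=\inf\{J_\theta(\lambda):\lambda\in\Lambda,\ G(\lambda)<\gamma C(\lambda)\}.$$

In a convex model, a regular $\theta$ in the relative interior of $\Theta$ is *nondegenerate* if:

- **(N1)** $J_\theta(\lambda)\ge\kappa\|\lambda-\theta\|^2$ on $\Lambda$, for some $\kappa>0$.
- **(N2)** At all $\lambda\in\Theta$ near $\theta$, the optimal design $p^\lambda$ is unique. The maps $p^\lambda$ and $G$ are twice continuously differentiable there, and $\nabla(G/C)(\theta)\ne0$.

Derivatives are taken in the affine hull of $\Theta$. Section 6 verifies these conditions in standard problems.

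**Theorem 2** (Exact optimal rate). *Let the model be convex and $\theta$ nondegenerate. There is $\gamma_0<\Gamma^*(\theta)$ such that, for all $\gamma\in(\gamma_0,\Gamma^*(\theta))$, Algorithm 1 satisfies*
$$\lim_{n\to\infty}-\frac1n\log\mathbb P_\theta\Big(-\frac1{B_n}\log\Pi_n(\mathrm{Alt}(\theta))\le\gamma\Big)=R_\theta(\gamma)>0.$$
*For every optimal rule, the limit superior of the same expression is at most $R_\theta(\gamma)$.*

**Theorem 3** (Moments of the posterior error). *Let the model be convex, $\theta$ regular and $\beta>0$. Put $E_\theta(\beta)=\inf_{\lambda\in\Lambda}\{J_\theta(\lambda)+\beta G(\lambda)\}$. Algorithm 1 satisfies*
$$\liminf_{n\to\infty}-\frac1n\log\mathbb E_\theta\big[\Pi_n(\mathrm{Alt}(\theta))^\beta\big]\ge\frac{E_\theta(\beta)}{1+\beta}.$$
*For every optimal rule, the left side is at most $E_\theta(\beta)$, computed from an associated table.*

**Remark 1.** Theorem 2 cannot be extended to all $\gamma\in(0,\Gamma^*)$, and Theorem 3 cannot be extended to all nonconvex models, whichever optimal rule is used. Appendix G gives counterexamples.

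## 4 Dynamics of the Estimates

Let $M=M(n)$ be the largest integer with $\sum_{m\le M}(m+Km^{2/3}+K)\le n$. The first $M$ blocks are always complete by round $n$, and $n-\sum_{m\le M}m=O(M^{5/3})=o(n)$. For a function $f$ on $\Lambda$, write
$$\langle f\rangle_n=\frac{\sum_{m\le M}m\,f(\lambda_m)}{\sum_{m\le M}m}.$$
Since $\Lambda$ is dense in the compact set $\bar\Theta$, we have $\|\lambda_m-\theta_m\|\to0$ uniformly over histories. With (2), this gives, uniformly in $\vartheta\in\Theta$,
$$N_n=n\langle p^\lambda\rangle_n+o(n),\qquad\sum_{m\le M}J(b_m;\theta_m,\vartheta)=n\langle J_\vartheta\rangle_n+o(n).\tag{4}$$

The estimate need not be accurate with exponentially high probability, because some arms receive only $o(n)$ pulls. The next lemma shows that it is accurate on average over the arms actually pulled.

**Lemma 3.** *Under Algorithm 1 and a regular $\theta$, we have $\theta_m\to\theta$ almost surely. Moreover, $\mathbb P_\theta(\langle J_\theta\rangle_n>\varepsilon)$ is exponentially small for each $\varepsilon>0$.*

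In convex models, the gradient step gives a version that loses no constant factor. Let $L_n(\vartheta)=\sum_{t\le n}\ell_{I_t}(\vartheta,Y_t)$.

**Lemma 4.** *In a convex model, Algorithm 1 admits statistics $V_n$ such that $U_n(\vartheta)=V_n-L_n(\vartheta)$ satisfies, uniformly in $\vartheta\in\Theta$,*
$$U_n(\vartheta)\ge n\langle J_\vartheta\rangle_n-o(n)\quad\text{on every history},\qquad\mathbb E_\vartheta\,e^{U_n(\vartheta)}\le e^{o(n)}.$$

## 5 Convergence Analysis

Parts (a) and (b) of Theorem 1 follow from Lemma 3 and concavity of $D_\theta$. Indeed, when $\langle J_\theta\rangle_n$ is small, most rounds use nearly self-confirming designs. The rates come from the following inequality.

**Proposition 1** (Anchored moment bound). *Let the model be convex, $\theta$ regular, $s\in(0,1)$ and $\gamma\ge0$. Suppose $\theta=s\zeta+(1-s)\xi$ with $\zeta,\xi\in\Theta$. Then Algorithm 1 satisfies*
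$$\liminf_{n\to\infty}-\frac1n\log\mathbb E_\theta\,e^{s(\gamma B_n-Z_n)}\ge\inf_{\lambda\in\Lambda}\big\{J_\theta(\lambda)+s\big(G(\lambda)-\gamma C(\lambda)\big)-sJ_\zeta(\lambda)\big\}.$$

The term $-sJ_\zeta$ is the loss relative to the change-of-measure bound. Taking the anchor $\zeta=\theta$ gives Theorem 3. For Theorem 2, we take $\zeta$ to be the minimizer in $R_\theta(\gamma)$ and $s$ its Lagrange multiplier. The loss then vanishes at $\zeta$, and the curvature of $J_\theta$ absorbs it elsewhere. Appendices C–E give the details.

## 6 Examples

Call a query *polyhedral* if there is a finite family $\mathcal A$ of affine functions with the following property. The answer class of each regular instance equals $\{\vartheta\in\Theta:h(\vartheta)>0\text{ for all }h\in\mathcal A'\}$ for some $\mathcal A'\subset\mathcal A$. Best-arm, top-$m$ and thresholding queries are polyhedral when ties receive a separate label. For a set $S$ of arms, let $F_S=\{\vartheta\in\Theta:\vartheta_i=\theta_i\text{ for }i\in S\}$.

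**Proposition 2.** *Consider a polyhedral query in a convex model, and a regular $\theta$ in the relative interior of $\Theta$. Suppose that, for every nonempty $S$:*

*(i) either $F_S=\{\theta\}$ or $F_S$ meets $\mathrm{Alt}(\theta)$;*

*(ii) each $h\in\mathcal A$ that vanishes somewhere on $F_S$ is negative somewhere on $F_S$.*

*Then $\Gamma^\flat(\theta)=\Gamma^*(\theta)$ and (N1) holds, for every table.*

**Corollary 1** (Best-arm identification). *Let the arms share one exponential family, and let $\theta$ have distinct coordinates. Proposition 2 applies if $\theta$ is interior to $\Theta=[l,u]^K$. It also applies if $\Theta$ is a sufficiently large ball about the origin in a linear subspace containing $\theta$. In the first case, $\theta$ is nondegenerate when the arms are unit-variance Gaussian and the costs are twice continuously differentiable.*

The threshold can also be smaller than $\Gamma^*$ on an open set of instances.

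**Example 1.** Take unit-variance Gaussian arms on $[-1,1]^K$ and ask whether some mean is positive, a query studied by Kaufmann et al. (2018). If all $\theta_i$ are nonzero and at least one is positive, then
$$\Gamma^*(\theta)=\max_{i:\theta_i>0}\frac{\theta_i^2}{2C_i(\theta)},\qquad\Gamma^\flat(\theta)=\min_{i:\theta_i>0}\frac{\theta_i^2}{2C_i(\theta)}.$$
An optimal rule almost surely achieves the rate of the most cost-effective positive arm. With exponential confidence, it can guarantee no more than the rate of the least cost-effective one.

**Proposition 3** (Tails of PAN). *Let $\Theta=\{(u,2u):|u|\le1\}$, with unit-variance Gaussian arms, unit costs, a uniform prior and answer $\mathbb 1\{u>0\}$. Every instance with $0<u<1$ is nondegenerate, with $\Gamma^\flat=\Gamma^*=2u^2$ and $R_\theta(\gamma)=(\sqrt{\Gamma^*}-\sqrt\gamma)^2$ for $0<\gamma<\Gamma^*$. Yet the PAN algorithm of Liu et al., with the projected least-squares estimator, satisfies*
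$$\mathbb P_\theta(Z_n/B_n\le\gamma)\ge e^{-O(\sqrt n)}\qquad\text{for every }\gamma>\Gamma^*/4.$$

## 7 Conclusion

Self-confirming designs determine how much of the optimal posterior exponent an optimal rule can guarantee with exponential confidence. In convex models, one anytime rule has the best possible lower tail near $\Gamma^*$ at all nondegenerate instances.

Our algorithm differs from PAN in requiring occasional exact maximin solves. Like PAN, it uses a vanishing fraction of forced pulls. The optimal tail rate far below $\Gamma^*$ remains open, as does the sharpness of the factor $1+\beta$ in Theorem 3.

# Appendix

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* This is a pathwise form of the Laplace argument of Russo (2020). Direct expansion gives
$$L_n(\vartheta)-L_n(\lambda)=-J(N_n;\lambda,\vartheta)+(\vartheta-\lambda)^\top X_n^\lambda.\tag{5}$$
Let $E$ be $\Theta$ or $\mathrm{Alt}(\theta)$. Cover $E$ by finitely many balls of radius $\varepsilon$ centered in $E$. By Assumption 2, each meets $E$ in prior mass at least some $q_\varepsilon>0$. Since $J(N_n;\lambda,\cdot)$ is $cn$-Lipschitz,
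$$q_\varepsilon e^{-2c\varepsilon n}\le e^{\inf_EJ(N_n;\lambda,\cdot)}\int_Ee^{-J(N_n;\lambda,\vartheta)}\,\Pi_0(d\vartheta)\le1.$$
As $\varepsilon$ is arbitrary, the logarithm of the middle term is $o(n)$. The infimum over $\Theta$ is zero. Apply Bayes' formula, bounding the last term of (5) in absolute value by $\mathrm{diam}(\Theta)\|X_n^\lambda\|$. ∎

*Proof of Lemma 2.* The function $r(p)=\Gamma^*(\lambda)C_\lambda(p)-D_\lambda(p)$ is continuous, convex and nonnegative. Its zeros are the optimal designs. Optimality and Lemma 1 give $r(p_n)\to0$ $\mathbb P_\lambda$-almost surely, which proves the second claim. Also $r(\mathbb E_\lambda p_n)\le\mathbb E_\lambda r(p_n)\to0$. A diagonal extraction over $\Lambda$ proves the first. ∎

## B Proofs of Lemmas 3 and 4

*Proof of Lemma 4.* Nonexpansiveness of the projection gives, for $\vartheta\in\Theta$,
$$(\vartheta-\theta_m)^\top g_m\le\tfrac12m^{5/3}\big(\|\theta_m-\vartheta\|^2-\|\theta_{m+1}-\vartheta\|^2\big)+\tfrac12m^{-5/3}\|g_m\|^2.$$
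Since $\|g_m\|\le cm^{11/10}$, summation by parts yields
$$\sum_{m\le M}(\vartheta-\theta_m)^\top g_m\le\tfrac12M^{5/3}\mathrm{diam}(\Theta)^2+cM^{23/15}=o(n).\tag{6}$$

Call round $t\le n$ *kept* if it lies in a block $m\le M$ and $|Y_t|\le m^{1/10}$. Let $\bar k$ be the maximum of all $k_i$ on $\Theta^2$. With $i=I_t$, define $V_n=\sum_{t\le n}v_t$, where
$$v_t=\begin{cases}\ell_i(\theta_m,Y_t)&\text{if $t$ is kept},\\ \max_{\vartheta\in\Theta}\ell_i(\vartheta,Y_t)+\bar k&\text{otherwise.}\end{cases}$$
On a kept round,
$$v_t-\ell_i(\vartheta,Y_t)=k_i(\theta_m,\vartheta)-(\vartheta_i-\theta_{m,i})\big(Y_t-A_i'(\theta_{m,i})\big).$$
On any other round, the left side is at least $\bar k$. Hence
$$U_n(\vartheta)\ge\sum_{m\le M}J(b_m;\theta_m,\vartheta)-\sum_{m\le M}(\vartheta-\theta_m)^\top g_m,$$
and (4) and (6) give the first claim.

Given the past, the $\mathbb P_\vartheta$-mean of $e^{v_t-\ell_i(\vartheta,Y_t)}$ is $\int e^{v_t(y)}\nu_i(dy)$. Let $\vartheta^-,\vartheta^+\in\Theta$ have the smallest and largest $i$-th coordinates. Then
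$$\max_{\vartheta\in\Theta}e^{\ell_i(\vartheta,y)}\le c\big(e^{\ell_i(\vartheta^-,y)}+e^{\ell_i(\vartheta^+,y)}\big),$$
and both densities on the right have exponential tails.

The conditional mean is therefore at most $1+ce^{-m^{1/10}/c}$ in a block $m\le M$, which has $O(m)$ rounds. It is at most $c$ in the remaining $o(n)$ rounds. The product of these predictable bounds is at most $e^{o(n)}$ on every history. Dividing each factor by its bound gives a supermartingale, which proves the second claim. ∎

*Proof of Lemma 3.* **Convex models.** Lemma 4 gives $\mathbb E_\theta e^{n\langle J_\theta\rangle_n}\le e^{o(n)}$, and Markov's inequality gives the tail bound.

For consistency, condition on the history before block $m$. The mean of $g_{m,i}$ is
$$b_{m,i}\big(A_i'(\theta_i)-A_i'(\theta_{m,i})\big)+O\big(me^{-m^{1/10}/c}\big).$$
Put $d_m=\|\theta_m-\theta\|^2$. Using $b_{m,i}\ge m^{2/3}$ and $\|g_m\|\le cm^{11/10}$, we obtain
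$$\mathbb E_\theta[d_{m+1}\mid\text{past}]\le d_m-2\sigma_-d_m/m+cm^{-17/15}.$$
The last term is summable. By the almost-supermartingale theorem of Robbins and Siegmund (1971), $d_m$ converges and $\sum_md_m/m<\infty$ almost surely. Thus $d_m\to0$.

**Other models.** Let $t$ be the last round before block $m$. Since $L_t(\theta_m)\ge L_t(\theta)$, equations (1) and (5) give
$$\tfrac{\sigma_-}2\sum_iN_{t,i}(\theta_{m,i}-\theta_i)^2\le\|\theta_m-\theta\|\,\|X_t^\theta\|.\tag{7}$$
Here $N_{t,i}\ge m^{5/3}/c$ for $m\ge2$, while $\|X_t^\theta\|=O(m\log m)$ almost surely. Consistency follows.

Fix $\delta>0$ and suppose $\bar X_n^\theta\le\delta^2n$, which fails with exponentially small probability. Blocks $m\le M$ that start with $N_{t,i}<\delta n$ contain at most $\delta n+o(n)$ pulls of arm $i$ in total. In every other block, (7) and (1) give $k_i(\theta_m,\theta)\le c\delta$. By (4), $\langle J_\theta\rangle_n\le c\delta+o(1)$, with $c$ independent of $\delta$. Choose $\delta$ small. ∎

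## C Proof of Theorem 1

We use two standard forms of change of measure. The KL divergence between the laws of the first $n$ rounds under $\lambda$ and $\theta$ is $nJ(\mathbb E_\lambda p_n;\lambda,\theta)$. For an event $E$ and an integrable statistic $W$ of those rounds, data processing and Jensen's inequality give
$$\mathbb P_\lambda(E)\log\frac1{\mathbb P_\theta(E)}\le nJ(\mathbb E_\lambda p_n;\lambda,\theta)+\log2,\tag{8}$$
$$\log\mathbb E_\theta e^W\ge\mathbb E_\lambda W-nJ(\mathbb E_\lambda p_n;\lambda,\theta).\tag{9}$$

**(a)** For $\lambda$ near $\theta$, we have $\mathrm{Alt}(\lambda)=\mathrm{Alt}(\theta)$. So $D_\lambda/C_\lambda\to D_\theta/C_\theta$ uniformly on $\Delta_K$ as $\lambda\to\theta$, and therefore
$$D_\theta(p^\lambda)-\Gamma^*(\theta)C_\theta(p^\lambda)\to0\quad\text{as }\lambda\to\theta.\tag{10}$$
By Lemma 3, $\lambda_m\to\theta$ almost surely. Concavity and (4) give $\liminf_n\{D_\theta(p_n)-\Gamma^*(\theta)C_\theta(p_n)\}\ge0$. The expression in braces is never positive, so it tends to zero. Now apply Lemma 1 with $\lambda=\theta$.

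**(b)** Choose $\gamma<\gamma'<\Gamma^\flat(\theta)$ and put $f=D_\theta-\gamma'C_\theta$. The pairs $(\lambda,p)$ in the closure of the table with $f(p)\le0$ form a compact set. None is self-confirming, so $J(p;\lambda,\theta)$ is bounded away from zero on this set. Hence there is $a>0$ such that $f(p^\lambda)\ge-aJ_\theta(\lambda)$ for all $\lambda\in\Lambda$.

Lemma 1, concavity and (4) now give
$$Z_n-\gamma B_n\ge n\big[(\gamma'-\gamma)c_{\min}-a\langle J_\theta\rangle_n\big]-c\|X_n^\theta\|-o(n).$$
By Lemma 3 and the tail bound for $\bar X_n^\theta$, the right side is positive except with exponentially small probability.

**(c)** Choose $\Gamma^\flat(\theta)<\gamma'<\gamma$ and define $f$ as above. By the definition of $\Gamma^\flat$, there is $\eta>0$ with the following property. For every $\varepsilon>0$, some $\lambda\in\Lambda$ has $f(p^\lambda)\le-2\eta$ and $J_\theta(\lambda)<\varepsilon$.

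Work along the subsequence that defines the table. Concavity gives $\mathbb E_\lambda f(p_n)\le-\eta$ for large $n$. Since $f\ge-\gamma'c_{\max}$, the event $E_n=\{f(p_n)<0\}$ has $\mathbb P_\lambda$-probability at least $q=\eta/(\gamma'c_{\max})$. By (8),
$$\mathbb P_\theta(E_n)\ge e^{-(n\varepsilon+\log2)/q}.$$

On $E_n$, Lemma 1 gives $Z_n\le\gamma B_n$ for large $n$, unless $\|X_n^\theta\|>xn$. Here $x>0$ does not depend on $\varepsilon$. That exception has probability at most $e^{-c'n}$, with $c'>0$ also independent of $\varepsilon$. For $\varepsilon<qc'$, the limit superior in (c) is thus at least $-\varepsilon/q$. Let $\varepsilon\downarrow0$. ∎

## D Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Let $Q$ denote the infimum in the statement. Since $Z_n\ge0$, the event $\{\|X_n^\theta\|>xn\}$ contributes at most $e^{s\gamma c_{\max}n}\mathbb P_\theta(\|X_n^\theta\|>xn)$ to the expectation. Fix $x$ so large that this is eventually at most $e^{-nQ}$.

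Off this event, $L_n$ is $cn$-Lipschitz on $\Theta$. Every ball about $\zeta$ has positive prior mass, so $\int e^{L_n}d\Pi_0\ge e^{L_n(\zeta)-o(n)}$. By Lemma 4,
$$-Z_n\le U_n(\zeta)-\inf_{\vartheta\in\mathrm{Alt}(\theta)}U_n(\vartheta)+o(n)\le U_n(\zeta)-n\langle G\rangle_n+o(n).\tag{11}$$

Put $a_i=sA_i(\zeta_i)+(1-s)A_i(\xi_i)-A_i(\theta_i)$. Because $\theta=s\zeta+(1-s)\xi$, we have the identities
$$U_n(\theta)=sU_n(\zeta)+(1-s)U_n(\xi)-a^\top N_n,$$
$$J_\theta(\lambda)=sJ_\zeta(\lambda)+(1-s)J_\xi(\lambda)-a^\top p^\lambda.$$
Apply the lower bound of Lemma 4 at $\xi$ in the first identity. Then use (4) and the second identity to get
$$sU_n(\zeta)\le U_n(\theta)-n\langle J_\theta-sJ_\zeta\rangle_n+o(n).$$
Together with (11) and $B_n=n\langle C\rangle_n+o(n)$, this gives
$$s(\gamma B_n-Z_n)\le U_n(\theta)-nQ+o(n).$$
Exponentiate and use $\mathbb E_\theta e^{U_n(\theta)}\le e^{o(n)}$. ∎

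*Proof of Theorem 3.* Take $s=\beta/(1+\beta)$, $\gamma=0$ and $\zeta=\xi=\theta$ in Proposition 1. The infimum equals $E_\theta(\beta)/(1+\beta)$, and $e^{-\beta Z_n}\le e^{-sZ_n}$. This proves the first claim.

For the converse, fix $\lambda\in\Lambda$. Along the subsequence that defines the table, Lemma 1 and concavity give $\mathbb E_\lambda Z_n\le nG(\lambda)+o(n)$. Apply (9) with $W=-\beta Z_n$, and take the infimum over $\lambda$. ∎

## E Proof of Theorem 2

Write $\Gamma^*=\Gamma^*(\theta)$ and $\varphi_\gamma=G-\gamma C$. Near $\theta$, the function $J_\theta$ is twice continuously differentiable, and (N1) extends to all instances there by density. Thus $\nabla J_\theta(\theta)=0$ and $\nabla^2J_\theta(\theta)\succeq2\kappa I$.

Choose a closed ball $O\subset\Theta$ about $\theta$, of radius $r$ in the affine hull. Take it small enough that its points are regular, the uniqueness and smoothness in (N2) hold around it, and $\nabla^2J_\theta\succeq\frac32\kappa I$ on it.

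**Step 1: The minimizer and its multiplier.** We have $(G/C)(\theta)=\Gamma^*$ and $\nabla(G/C)(\theta)\ne0$. So, as $\gamma\uparrow\Gamma^*$, the set $O\cap\{\varphi_\gamma\le0\}$ contains points tending to $\theta$. Let $\zeta_\gamma$ minimize $J_\theta$ on this set. Then $J_\theta(\zeta_\gamma)\to0$, and $\zeta_\gamma\to\theta$ by (N1). Also $\zeta_\gamma\ne\theta$, because $\varphi_\gamma(\theta)>0$.

Moreover, $\nabla\varphi_\gamma(\zeta_\gamma)\to C(\theta)\nabla(G/C)(\theta)\ne0$. For $\gamma$ near $\Gamma^*$, the Karush–Kuhn–Tucker conditions therefore provide $s_\gamma\ge0$ with
$$\nabla J_\theta(\zeta_\gamma)+s_\gamma\nabla\varphi_\gamma(\zeta_\gamma)=0,\qquad s_\gamma\varphi_\gamma(\zeta_\gamma)=0.$$
Strict convexity gives $\nabla J_\theta(\zeta_\gamma)\ne0$. Hence $s_\gamma>0$ and $\varphi_\gamma(\zeta_\gamma)=0$. Since $\nabla J_\theta(\zeta_\gamma)\to0$, we also have $s_\gamma\to0$.

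Because $\nabla\varphi_\gamma(\zeta_\gamma)\ne0$, points of $\Lambda\cap O$ with $\varphi_\gamma<0$ accumulate at $\zeta_\gamma$. On $\Lambda\setminus O$, we have $J_\theta\ge\kappa r^2$. Thus $R_\theta(\gamma)=J_\theta(\zeta_\gamma)>0$ for $\gamma$ near $\Gamma^*$.

**Step 2: Achievability.** Write $s=s_\gamma$ and $\zeta=\zeta_\gamma$. For $\gamma$ near $\Gamma^*$, the function $J_\theta+s\varphi_\gamma$ has Hessian at least $\kappa I$ on $O$, and $s\sigma_+\le\kappa$. This function is stationary at $\zeta$, where it equals $R_\theta(\gamma)$. By (1), for $\lambda\in O$,
$$J_\theta(\lambda)+s\varphi_\gamma(\lambda)\ge R_\theta(\gamma)+\tfrac\kappa2\|\lambda-\zeta\|^2\ge R_\theta(\gamma)+sJ_\zeta(\lambda).$$
For $\lambda\in\Lambda\setminus O$ and $\gamma$ near $\Gamma^*$,
$$J_\theta(\lambda)+s\varphi_\gamma(\lambda)-sJ_\zeta(\lambda)\ge\kappa r^2-cs\ge R_\theta(\gamma).$$

Finally, $\xi=(\theta-s\zeta)/(1-s)$ tends to $\theta$ within the affine hull, so $\xi\in\Theta$ for $\gamma$ near $\Gamma^*$. Markov's inequality and Proposition 1 give
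$$\mathbb P_\theta(Z_n\le\gamma B_n)\le\mathbb E_\theta e^{s(\gamma B_n-Z_n)}\le e^{-nR_\theta(\gamma)+o(n)}.$$

**Step 3: Converse.** Take any optimal rule and any $\lambda\in O$ with $\varphi_\gamma(\lambda)<0$. Under $\mathbb P_\lambda$, Lemma 2 gives $p_n\to p^\lambda$. Lemma 1 then gives $(Z_n-\gamma B_n)/n\to\varphi_\gamma(\lambda)$, where $Z_n$ and $B_n$ are still defined from $\theta$. So $\mathbb P_\lambda(Z_n\le\gamma B_n)\to1$, and (8) yields
$$\limsup_n-\tfrac1n\log\mathbb P_\theta(Z_n\le\gamma B_n)\le J_\theta(\lambda).$$
Let $\lambda\to\zeta_\gamma$. By Theorem 1(a), this bound also applies to Algorithm 1, so its limit exists and equals $R_\theta(\gamma)$. ∎

## F Proofs for Section 6

*Proof of Proposition 2.* Let table entries $(\lambda^j,p^j)$ converge to a self-confirming pair $(\lambda,p)$. Put $S=\mathrm{supp}(p)$, so that $\lambda\in F_S$. Pass to a subsequence on which the family $\mathcal A'$ describing the answer of $\lambda^j$ is fixed, and one $h\in\mathcal A'$ attains $\delta_j=\min_{h'\in\mathcal A'}h'(\lambda^j)>0$.

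Every alternative to $\lambda^j$ is at distance at least $\delta_j/c$ from it. Comparing the optimal design $p^j$ with the uniform design gives
$$D_{\lambda^j}(p^j)\ge\delta_j^2/c.\tag{12}$$

Suppose $\delta_j\to0$ along a further subsequence. Then $h(\lambda)=0$, and (ii) provides $z\in F_S$ with $h(z)<0$. Put $t_j=\delta_j/(\delta_j-h(z))$. The point $(1-t_j)\lambda^j+t_jz$ is a zero of $h$, so it lies in $\mathrm{Alt}(\lambda^j)$. Since $z$ and $\lambda$ agree on $S$,
$$D_{\lambda^j}(p^j)\le\tfrac{\sigma_+}2t_j^2\sum_ip_i^j(z_i-\lambda_i^j)^2=o(\delta_j^2).$$
This contradicts (12).

Thus $D_{\lambda^j}(p^j)$ is bounded away from zero. Every $z\in F_S$ has $J(p^j;\lambda^j,z)\to0$, so it shares the answer of $\lambda^j$ for large $j$. All of $F_S$ therefore has one answer, and (i) gives $F_S=\{\theta\}$. Hence $\lambda=\theta$, and (10) shows that $p$ is optimal at $\theta$. This proves $\Gamma^\flat=\Gamma^*$.

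If (N1) failed, there would be $\lambda^j\ne\theta$ with $J_\theta(\lambda^j)/\|\lambda^j-\theta\|^2\to0$. Along a subsequence, $(\lambda^j,p^{\lambda^j})$ tends to a self-confirming pair whose design has support $S$, and $(\lambda^j-\theta)/\|\lambda^j-\theta\|$ tends to a unit vector $w$. By (1), $w$ vanishes on $S$. Then $\theta+\varepsilon w\in F_S$ for small $\varepsilon>0$, contradicting $F_S=\{\theta\}$. ∎

*Proof of Corollary 1.* Take $\mathcal A=\{\vartheta_i-\vartheta_j:i\ne j\}$.

In the box, moving any coordinate outside $S$ to a suitable endpoint changes the best arm. This gives (i). If $\vartheta_i-\vartheta_j$ vanishes somewhere on $F_S$, then $i$ or $j$ lies outside $S$. Moving that coordinate to an endpoint gives (ii).

In the linear case, consider the full affine slice through $\theta$ on which the coordinates in $S$ are fixed. A nonzero direction of this slice vanishes on $S$, so it is not a constant vector. Moving far along it or its negative changes the best arm. Any $h\in\mathcal A$ with a zero on the slice is nonconstant there, since $h(\theta)\ne0$, and so takes a negative value. A large ball contains the finitely many points needed for (i) and (ii).

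It remains to check (N2) for Gaussian arms on the box. Let $i^*$ be the best arm of $\lambda$, and put $d_i=(\lambda_{i^*}-\lambda_i)^2/2$. Then
$$D_\lambda(v)=\min_{i\ne i^*}\frac{d_i}{1/v_{i^*}+1/v_i}.$$
An optimal design is the normalization of a cheapest $v$ with $D_\lambda(v)\ge1$. Such a $v$ has $v_{i^*}=1/x$ and $v_i=1/(d_i-x)$, where $x\in(0,\min_{i\ne i^*}d_i)$ minimizes
$$\frac{C_{i^*}(\lambda)}x+\sum_{i\ne i^*}\frac{C_i(\lambda)}{d_i-x}.$$
This function has positive second derivative and diverges at both endpoints. Its minimizer is unique, and twice continuously differentiable in $\lambda$ by the implicit function theorem. The same then holds for $p^\lambda$ and for $G(\lambda)=1/\sum_iv_i$ near $\theta$.

Finally, $D_{t\theta}=t^2D_\theta$ for $t$ near $1$. So $(G/C)(t\theta)\le t^2\Gamma^*(\theta)$, with equality at $t=1$. The derivative in $t$ at $1$ is therefore $2\Gamma^*(\theta)\ne0$. ∎

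*Verification of Example 1.* If $\max_i\lambda_i>0$, then $D_\lambda(p)=\sum_{i:\lambda_i>0}p_i\lambda_i^2/2$. This gives the formula for $\Gamma^*$ and shows that optimal designs use only positive arms. A self-confirming limit of such entries is supported on $\{i:\theta_i>0\}$, so its value is at least the stated minimum. Each single arm $i$ with $\theta_i>0$ occurs as such a limit: take $\lambda_i=\theta_i$ and all other coordinates negative.

If $\max_i\lambda_i<0$, then $p_i^\lambda\propto\lambda_i^{-2}$. In a limit of these entries, either the design has full support and all means are negative, or it is supported on arms of mean zero. Neither case is self-confirming at $\theta$. ∎

*Proof of Proposition 3.* At $\lambda=(v,2v)$ with $v\ne0$, the unique optimal design uses only arm 2. Hence $J_\theta(\lambda)=2(v-u)^2$, $G(\lambda)=2\max(v,0)^2$ and $C(\lambda)=1$. The claims about $\theta$ follow.

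PAN forces $O(\sqrt t)$ pulls in the first $t$ rounds, starting with one pull of each arm. In other rounds, it draws arm $i$ with probability proportional to $N_{t,i}$ times that arm's divergence to the hardest alternative (Liu et al., equations (6)–(7)). The estimate is almost surely nonzero, and the hardest alternative is the origin. So arm 1 is drawn with probability $N_{t,1}/(N_{t,1}+4N_{t,2})$, independently of the observations.

Let $E_n$ be the event that every unforced round up to $n$ uses arm 1. Along this arm sequence, $N_{t,2}/N_{t,1}\le c/\sqrt t$ at unforced rounds. Therefore
$$\mathbb P_\theta(E_n)\ge\prod_{t\le n}(1+4c/\sqrt t)^{-1}\ge e^{-O(\sqrt n)}.$$
Given $E_n$, the observations retain their laws and $p_n\to(1,0)$. By Lemma 1, $Z_n/n\to u^2/2=\Gamma^*/4$ in conditional probability. ∎

## G Counterexamples for Remark 1

**Levels far below $\Gamma^*$.** Take $K>16$ unit-variance Gaussian arms on $[-2,2]^K$ with unit costs, and ask for the signs of all means. Let $\theta=\mathbf 1$.

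With $x_i=1/\lambda_i$, the optimal design is $p_i^\lambda=x_i^2/\|x\|^2$. Thus
$$J_\theta(\lambda)=\frac{\|x-\mathbf 1\|^2}{2\|x\|^2},\qquad G(\lambda)=\frac1{2\|x\|^2}\ \text{ when all }\lambda_i>0.$$
These formulas and Proposition 2 show that $\theta$ is nondegenerate.

Take $\gamma=\Gamma^*/4=1/(8K)$. A positive $\lambda$ with $G(\lambda)<\gamma$ has $\|x\|>2\sqrt K$, so $J_\theta(\lambda)>1/8$. The instance $(-1,1,\dots,1)$ has $J_\theta=2/K<1/8$. Hence $R_\theta(\gamma)$ equals the infimum of $J_\theta$ over $\Lambda\cap\mathrm{Alt}(\theta)$, which is positive by (N1).

Fix $\lambda\in\Lambda\cap\mathrm{Alt}(\theta)$, an optimal rule, and $n'=\lfloor(1-\tau)n\rfloor$. Since $G(\lambda)=0$, the argument of Step 3 in Appendix E gives
$$\mathbb P_\theta(Z_{n'}\le\gamma n/2)\ge e^{-n'J_\theta(\lambda)-o(n)}.$$
Bayes' formula gives $Z_n-Z_{n'}\le c\sum_{n'<t\le n}(1+|Y_t|)$. For a small $\tau>0$ independent of $\lambda$, Markov's inequality bounds this by $\gamma n/2$ with conditional probability at least $1/2$. The tail exponent of every optimal rule is thus at most $(1-\tau)R_\theta(\gamma)$.

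**Nonconvex models.** Take two Bernoulli arms with unit costs. Let $\Theta$ consist of two instances with different answers and equal prior mass, whose mean vectors are $(\varepsilon,e^{-1/\varepsilon})$ and $(e^{-1/\varepsilon},\varepsilon)$. For small $\varepsilon$, the optimal design pulls only the arm of mean $\varepsilon$. Therefore
$$E_\theta(1)=\mathrm{KL}\big(\mathrm{Ber}(\varepsilon)\,\|\,\mathrm{Ber}(e^{-1/\varepsilon})\big)\to1\quad\text{as }\varepsilon\to0.$$

Under any rule, the first $n$ observations are all zero with probability at least $(1-\varepsilon)^n$. On that event, the posterior error is at least $(1-\varepsilon)^n/2$. The exponent of the expected posterior error is thus at most $-2\log(1-\varepsilon)$, which tends to zero. ∎
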